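\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\SB}{SB}
\DeclareMathOperator{\pos}{pos}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{ReLU Neural Networks Need Quadratic Size\\ to Replace Comparison-Based Branchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with rectified linear units cannot branch on the outcome of a comparison. For a large class of piecewise linear functions, this restriction was recently shown to cause at most a polynomial overhead. We ask whether it causes any overhead in size, and how many branchings it takes to recover the loss. First, we consider the problem of finding a spanning tree that minimizes the larger of its total cost and its bottleneck. With branchings, it can be solved in time $\mathcal{O}(m\log n)$. We show that exact networks, of any depth and with any real weights, need $\Omega(mn\log(m/n))$ neurons on some graphs with $n$ vertices and $m$ edges. The bound persists if multiplications and divisions are allowed. Second, we give a function that needs $\mathcal{O}(n)$ operations with $n$ branchings, but $\Omega(n^2)$ maxima computations with $0.99n$ branchings. Third, we show that for every fixed $r$, a program with $r$ rounds of branchings can be almost quadratically smaller than every program with $r-1$ rounds.
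\end{abstract}

\section{Introduction}

Feedforward neural networks with rectified linear unit (ReLU) activations, called NNs in the following, can be viewed as a model of exact computation on real numbers. Each hidden neuron applies $z\mapsto\max\{0,z\}$ to an affine combination of inputs and earlier neurons. The \emph{size} of an NN is its number of hidden neurons. The functions computed in this way are the continuous piecewise linear (CPWL) functions~\cite{arora}.

Hertrich and Sering~\cite{hs} studied this model through an equivalent programming language, the \emph{Max-Affine Arithmetic Programs} (MAAPs). A MAAP forms affine combinations and maxima, but it has no \textbf{if} statement. They constructed MAAPs of polynomial size for minimum spanning trees and maximum flows, although the textbook algorithms for both problems branch constantly. Their programs perform more work than these algorithms. For maximum flows on $n$ nodes, they lose a factor of $n$ against the Edmonds-Karp algorithm.

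By now, polynomial size is known in great generality. Barez~\cite{barez}, Black, Hertrich, Kober, Loho, and Stargalla~\cite{bhkls}, and Kolman, Kore\v{c}ek, and Tiwary~\cite{kkt} obtain polynomial-size NNs for every polynomial-time linear optimization problem over integral polytopes. The result in~\cite{bhkls} covers all efficiently computable, positively homogeneous CPWL functions with integer coefficients of polynomial length; see the account in~\cite[Section~1.3]{kkt}.

These are upper bounds. They leave open whether an NN ever needs substantially more neurons than an algorithm with branchings needs steps. Counting linear pieces, the standard source of lower bounds, cannot decide this, because an algorithm with $s$ linear comparisons also produces at most $2^s$ pieces. In this paper we treat the missing \textbf{if} statement as a resource and ask the following.

\begin{quote}
\emph{For a continuous function, how many maxima computations can be saved by allowing branchings, and how many branchings are needed to save them?}
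\end{quote}

\subsection{Our Main Results}

A \emph{branching MAAP} is a MAAP that may also test whether an expression is positive and continue differently in the two cases. Its size is the largest number of binary maxima and tests in one execution. Tests that are carried out simultaneously form a \emph{round}. Formal definitions are given in Section~\ref{Sec:Model}. All our lower bounds allow arbitrary depth, skip connections, and arbitrary real weights. Logarithms are to base two.

Our first result concerns spanning trees. Let $G$ be a connected graph in which each edge $e$ has two weights $x_e$ and $y_e$. The \emph{sum-bottleneck value} of $G$ is
\[
\SB_G(x,y)\coloneqq\min_{T}\ \max\Big\{\sum_{e\in T}x_e,\ \max_{e\in T}y_e\Big\},
\]
where $T$ ranges over the spanning trees. This is a CPWL function whose pieces have coefficients in $\{0,1\}$. For $n$ vertices and $m$ edges it can be evaluated in time $\mathcal{O}(m\log n)$, and it has polynomial-size NNs by~\cite{bhkls}.

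\begin{theorem}\label{Thm:Tree}
Let $n$ be sufficiently large and $2n\le m\le\binom n2$. There is a connected graph $G$ with $n$ vertices and $m$ edges such that every NN computing $\SB_G$ for all positive weights has size $\Omega(mn\log(m/n))$. For the complete graph, this is $\Omega(n^3\log n)$, and size $n^{3-o(1)}$ remains necessary for branching MAAPs with $o(n\log n)$ branchings.
\end{theorem}

Thus, on dense graphs, giving up branchings costs a factor of $\Omega(n)$. On sparse graphs, the required size is quadratic in the number of inputs. Each of the two criteria alone has NNs of size $\mathcal{O}(n^3)$: the sum by~\cite[Theorem~1]{hs}, and the bottleneck by the min-max version of the Floyd-Warshall algorithm. Their combination does not.

The second result determines, up to a factor $1+o(1)$, how many branchings are needed to escape the quadratic bound for a simpler function. The \emph{budget function} $g_n\colon\R^{2n+1}\to\R$ is
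\[
g_n(x_0,x_1,\dots,x_n,y_1,\dots,y_n)\coloneqq\min\Big\{\abs{y_1},\dots,\abs{y_n},\ \max\Big\{0,\ x_0-\sum_{i\colon y_i>0}x_i\Big\}\Big\}.
\]
The sum can only jump where some $y_i$ vanishes. Since $0\le g_n\le\min_i\abs{y_i}$, the function is continuous there as well.

\begin{theorem}\label{Thm:Budget}
The function $g_n$ is computed by a program with $\mathcal{O}(n)$ elementary instructions, including $n$ branchings in a single round. Every NN computing $g_n$ has size at least $(1-o(1))n^2$. Every branching MAAP computing $g_n$ with $k\le n-\log n$ branchings has size at least
\[
\frac{(n-k-\log n)^2-1}{8}.
\]
\end{theorem}

One might suspect that MAAPs are weak here only because they cannot multiply two variables. This is not the case. An \emph{arithmetic MAAP} may also multiply and divide, provided that it never divides by zero.

\begin{theorem}\label{Thm:Arith}
Arithmetic MAAPs without branchings need size $\Omega(n^2)$ to compute $g_n$, and size $\Omega(mn\log(m/n))$ to compute the functions in Theorem~\ref{Thm:Tree}. With a single branching, an arithmetic MAAP of size $\mathcal{O}(n)$ computes $g_n$.
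\end{theorem}

Finally, we show that every additional round of branchings can yield an almost quadratic saving, even when all earlier rounds together save at most a logarithmic factor.

\begin{theorem}\label{Thm:Rounds}
For every $r\ge1$ and every power of two $n\ge2$, there is an explicit CPWL function $f_{r,n}$ with the following properties.
\begin{enumerate}
\item[(i)] It is computed with $\mathcal{O}(rn\log n)$ elementary instructions and $r$ rounds of branchings.
\item[(ii)] It is computed by an NN of size $\mathcal{O}(rn^2\log n)$.
\item[(iii)] Every branching MAAP computing it with at most $r-1$ rounds has size greater than $n^2/4$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of the Results}

We next compare these statements with what is known and describe their limitations.

\paragraph{Lower Bounds on the Size}
For unrestricted depth and weights, Vardi, Reichman, Pitassi, and Shamir~\cite{vardi} prove lower bounds for explicit functions that are linear in the number of inputs. Larger bounds follow from counting linear regions~\cite{montufar,telgarsky} or from linear decision trees~\cite{dobkin}, but these apply equally to programs with branchings. The same holds for the polygons with doubly exponentially many vertices in~\cite[Section~1.2]{kkt}. Black, Hertrich, Kober, and Loho~\cite{bhkl} prove exponential bounds for almost all matroids by a counting argument, which gives no efficiently solvable example. To our knowledge, Theorems~\ref{Thm:Tree} and~\ref{Thm:Budget} give the first quadratic lower bounds for problems solvable with a linear or near-linear number of additions and comparisons. In particular, no general translation of such algorithms into NNs has subquadratic overhead.

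\paragraph{Boolean Circuits and Approximation}
Quadratic lower bounds for explicit Boolean functions are out of reach, and there is a corresponding barrier for approximation by NNs~\cite{vardi}. We avoid both because our networks must be exact on real inputs. This requirement cannot be dropped. For $C>0$, replace the term $x_i\ind{y_i>0}$ in $g_n$ with $x_i$ clipped to absolute value at most $C\max\{0,y_i\}$. The result is an NN of size $\mathcal{O}(n)$ with error at most $1/C$ on $[-1,1]^{2n+1}$. Hence, every positive accuracy on this cube is attainable with linear size.

\paragraph{Threshold Activations}
Hertrich and Sering point out that threshold neurons in the output layer would allow an NN to return discrete solutions. Our method also applies to such networks. Corollary~\ref{Cor:Flow} shows that they need quadratic size to return the support of a minimum cost flow on parallel arcs, if costs, capacities, and demand are all part of the input. Threshold neurons in hidden layers are special cases of branchings, so Theorems~\ref{Thm:Tree}, \ref{Thm:Budget}, and~\ref{Thm:Rounds} cover them, too.

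\paragraph{Arithmetic Circuits}
The single branching in Theorem~\ref{Thm:Arith} only guards a division against a zero denominator. Without it, the program is still correct outside a finite union of hyperplanes, and its output extends continuously to all inputs. Thus, in circuits with maximum gates, getting rid of a removable singularity can square the size.

\subsection{Further Related Work}

Two hidden layers suffice to represent every CPWL function~\cite{brunck}. For bounded depth, Safran proves superlinear width bounds for the maximum function~\cite{safranmax} and an exponential hierarchy~\cite{safranlayers}. Huybrechs~\cite{huybrechs} discusses how to realize a single conditional statement with continuous outcome in an NN. The number of branchings was introduced as a complexity measure by Smale~\cite{smale}, for problems that have no continuous solution. Problems combining a sum and a bottleneck criterion were studied by Berman, Einav, and Handler~\cite{berman}.

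Our proofs combine several known tools. Propagating directional derivatives through nonsmooth programs is standard in automatic differentiation~\cite{nesterov,griewank}. Our count of threshold sets extends the argument of Yajima and Ibaraki~\cite{yajima}, and we treat multiplications by the method of Ben-Or~\cite{benor}. Section~\ref{Sec:Few} adapts the richness method of Miltersen, Nisan, Safra, and Wigderson~\cite{mnsw}. Section~\ref{Sec:Rounds} adapts the adversary argument for pointer chasing by Nisan and Wigderson~\cite{nw} to a multi-party setting as in~\cite{guha}. Communication complexity has been applied to NNs in~\cite{vardi}, where Boolean inputs are split between two players. Our players instead hold different orders of magnitude of a real input, which restricts the direction in which they can communicate.

\section{Algorithms and Proof Overview}\label{Sec:Overview}

This section presents the algorithms with branchings and the ideas behind the lower bounds. Complete proofs follow in Sections~\ref{Sec:Model} to~\ref{Sec:Rounds}.

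\paragraph{The Budget Function}
Algorithm~\ref{Alg:Budget} evaluates $g_n$ as it is defined. To see why an NN cannot do the same, fix $x$ and let $y$ be infinitesimally small. Then $g_n$ is positive if and only if the set selected by the signs of $y$ costs less than the budget $x_0$. In the algorithm, the tiny numbers $y_i$ decide which of the large numbers $x_i$ are added up.

\begin{algorithm}[tb]
\SetKwFor{ForParallel}{for each}{do parallel}{end}
\caption{Compute the budget function with $n$ branchings.}\label{Alg:Budget}
\KwIn{$x_0,x_1,\dots,x_n$ and $y_1,\dots,y_n$.}
\ForParallel{$i\in[n]$}{
\textbf{if} $y_i>0$ \textbf{then} $z_i\leftarrow x_i$ \textbf{else} $z_i\leftarrow0$\;
}
\Return{$\min\{\abs{y_1},\dots,\abs{y_n},\max\{0,x_0-\sum_{i=1}^nz_i\}\}$}
\end{algorithm}

In an NN, a tiny number has only a tiny effect. A neuron that is strictly active or inactive at $(x,0)$ remains so for all small $y$. Consequently, the response of the NN to small $y$ depends on $x$ only through the signs of the neurons at $(x,0)$. These signs must answer the budget question for all $2^n$ sets at once. There are $2^{(1-o(1))n^2}$ possible lists of answers, so about $n^2$ neurons are necessary.

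\paragraph{Spanning Trees}
To evaluate $\SB_G$, sort the edges such that $y_{e_1}\le\dots\le y_{e_m}$. Let $c_j$ be the minimum $x$-weight of a spanning tree contained in $\{e_1,\dots,e_j\}$. By considering the last edge of an optimal tree, we obtain $\SB_G(x,y)=\min_j\max\{c_j,y_{e_j}\}$, where $j$ ranges over the indices for which such a tree exists. Insert the edges one by one and delete an $x$-heaviest edge from each cycle that appears. With dynamic trees~\cite{sleator}, this yields all $c_j$ in time $\mathcal{O}(m\log n)$.

For the lower bound, we give all edges the same $y$-weight $t$ and slightly decrease it on one tree $T$. The optimal value decreases if and only if the $x$-weight of $T$ is less than $t$. Hence, the signs of the neurons must determine which trees are cheaper than $t$.

\paragraph{Branchings as Communication}
One can think of a player who holds the large part of the input and a player who holds the infinitesimal part. Each maximum lets the first player send one sign to the second. Only a branching lets the second player reply. Few branchings therefore mean short replies, and few rounds of branchings mean few alternations.

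For Theorem~\ref{Thm:Rounds}, we store $r+1$ tables with $n^2$ pointers each in $\mathcal{O}(rn\log n)$ real numbers and follow one pointer through each table. With branchings, a program decodes only the entries that it visits. For the lower bound, we make each table infinitesimally small compared with the next one. Every step then needs its own round, unless a constant fraction of some table is communicated.

\section{Max-Affine Arithmetic Programs with Branchings}\label{Sec:Model}

We prove lower bounds for a permissive model, in which the two sides of a branching may run entirely different code. The upper bounds in Theorems~\ref{Thm:Budget} and~\ref{Thm:Rounds} hold in a restrictive one.

\subsection{Definition of Branching MAAPs}

A \emph{branching MAAP} is a finite rooted tree. An \emph{expression} at a node is an affine function, with arbitrary real coefficients, of the inputs and the values computed above that node. There are three kinds of nodes.
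\begin{enumerate}
\item A \emph{maximum node} has one child and computes the value $\max\{0,u\}$ for an expression $u$, called its \emph{argument}.
\item A \emph{round} consists of $j\ge1$ expressions, called \emph{tests} or \emph{branchings}, and has $2^j$ children. The execution continues at the child indexed by the set of tests that are positive.
\item A \emph{leaf} returns an expression.
\end{enumerate}
The \emph{size} is the largest total number of maximum nodes and tests on a path from the root to a leaf. The numbers of branchings and of rounds are likewise maximized over paths. In particular, a program with $k$ branchings has at most $2^k$ leaves.

An \emph{arithmetic MAAP} may additionally contain nodes that compute the product or the quotient of two expressions. These count towards the size. To compute a function on a domain $\Omega$, it must not divide by zero on any input from $\Omega$.

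\subsection{Relation to Neural Networks and Algorithms}

Listing the hidden neurons of an NN in topological order gives a program of the same size without branchings. Conversely, such a program is an NN, since we allow skip connections as in~\cite{hs}. A binary maximum, a binary minimum, or an absolute value costs one maximum node. A threshold neuron costs one branching.

By \emph{elementary instructions} we mean the sum, difference, maximum, or minimum of two variables, a test that stores its outcome in a flag, and an assignment that selects one of two variables according to a flag. A fixed list of $T$ such instructions uses no indirect indexing and unfolds into a branching MAAP of size at most $T$.

\subsection{Inputs with Several Orders of Magnitude}

The following proposition says that, between branchings, information only passes from larger to smaller orders of magnitude, and only in the form of signs. Signs take values in $\{-,0,+\}$.

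\begin{proposition}\label{Prop:Scales}
Run a branching MAAP on the input $p_0+\epsilon p_1+\dots+\epsilon^Jp_J$ for fixed vectors $p_0,\dots,p_J$. For all sufficiently small $\epsilon>0$, the execution follows the same path, and every expression $u$ on this path evaluates to a polynomial $u_0+\epsilon u_1+\dots+\epsilon^Ju_J$. The coefficient $u_i$ of an expression $u$ at a given node is determined by $p_i$ and the signs of $v_0,\dots,v_{i-1}$, where $v$ ranges over the arguments of the maximum nodes above this node.
\end{proposition}

\begin{proof}
We use induction along the path. Affine combinations act on each coefficient separately. For small $\epsilon>0$, the sign of a polynomial is the sign of its first nonzero coefficient. Hence, each test has a fixed outcome, and a maximum node with argument $v$ computes one of the polynomials $v$ and $0$. The $i$-th coefficient of its value is $v_i$ if the first nonzero number among $v_0,\dots,v_{i-1}$ is positive, and $0$ if that number is negative. If $v_0=\dots=v_{i-1}=0$, then it is $\max\{0,v_i\}$. In all cases it is determined by the stated data.
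\end{proof}

Observe that $u_0$ is the value obtained by evaluating the path at $p_0$ while ignoring the tests. If $J=1$ and the program computes a continuous function $f$ near $p_0$, then the coefficient $u_1$ of the output is the directional derivative
\[
f'(p_0;p_1)\coloneqq\lim_{\epsilon\searrow0}\frac{f(p_0+\epsilon p_1)-f(p_0)}{\epsilon}.
\]

\section{Lower Bounds without Branchings}\label{Sec:None}

We first isolate a structure that is common to $g_n$ and $\SB_G$. We then show that it forces large NNs and large arithmetic MAAPs.

\subsection{The Threshold Problem}

Let $q\ge1$ and $\ell\ge2$. For $w\in\R^{q\times\ell}$ and $\sigma\in[\ell]^q$, write $w(\sigma)\coloneqq\sum_{i=1}^qw_{i,\sigma_i}$. A \emph{threshold set} is a set of the form $\{\sigma\mid w(\sigma)<\theta\}$ with $\theta\in\R$. Let $\tau(q,\ell)$ be the number of threshold sets, and let $U$ be the set of pairs $a=(w,\theta)$ whose entries are all positive.

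Every threshold set is realized on a nonempty open subset of $U$. Indeed, decreasing $\theta$ slightly removes all ties $w(\sigma)=\theta$. Afterwards, we can add a large constant $c$ to all entries of $w$ and $qc$ to $\theta$.

\begin{lemma}\label{Lem:Count}
We have $\log\tau(q,\ell)\ge(\ell-1)\binom q2\log\ell$.
\end{lemma}

\begin{proof}
Let $S\subseteq[\ell]^q$ be a threshold set, realized by $(w,\theta)$ such that the $\ell^q$ numbers $w(\sigma)$ are distinct. Append a row to $w$ with $w_{q+1,1}=0$. In the resulting threshold set, the slice $\sigma_{q+1}=1$ equals $S$. For each $j\ge2$, we can independently choose $w_{q+1,j}$ such that the slice $\sigma_{q+1}=j$ is any of $\ell^q+1$ different sets. Therefore, $\tau(q+1,\ell)\ge\tau(q,\ell)\,\ell^{q(\ell-1)}$, and the statement follows by induction.
\end{proof}

The number $\tau(q,2)$ counts the Boolean threshold functions of $q$ variables. In this case, Zuev~\cite{zuev} proved the sharper estimate
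\begin{equation}\label{Eq:Zuev}
\log\tau(q,2)=(1-o(1))q^2.
\end{equation}

Let $f$ be a continuous function on an open set $\Omega$. We say that $f$ \emph{contains the $(q,\ell)$-threshold problem} if there are an affine map $p$ with $p(U)\subseteq\Omega$ and directions $d_\sigma$ such that
\begin{equation}\label{Eq:Contain}
\abs{f'(p(w,\theta);d_\sigma)}=\ind{w(\sigma)<\theta}\qquad\text{for all }(w,\theta)\in U\text{ and }\sigma\in[\ell]^q.
\end{equation}

\begin{lemma}\label{Lem:Contain}
The following statements hold.
\begin{enumerate}
\item[(i)] The function $g_n$ contains the $(n,2)$-threshold problem.
\item[(ii)] Let $G$ have $\ell+q$ vertices. Suppose that $\ell$ of them, the \emph{hubs}, form a path, and that each of the other $q$ vertices is adjacent to all hubs. Then $\SB_G$, restricted to positive weights, contains the $(q,\ell)$-threshold problem.
\end{enumerate}
\end{lemma}

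\begin{proof}
(i) Define $p(w,\theta)$ by $x_0=\theta-\sum_iw_{i,1}$, $x_i=w_{i,2}-w_{i,1}$, and $y=0$. The direction $d_\sigma$ has $x$-part zero, $y_i=1$ if $\sigma_i=2$, and $y_i=-1$ otherwise. For $\epsilon\ge0$ we obtain
\[
g_n(p(w,\theta)+\epsilon d_\sigma)=\min\{\epsilon,\max\{0,\theta-w(\sigma)\}\},
\]
which implies~\eqref{Eq:Contain}.

(ii) Define $p(w,\theta)$ as follows. The edge between the $i$-th non-hub and the $j$-th hub has $x$-weight $w_{i,j}$, and all other edges have $x$-weight $1$. Every edge has $y$-weight $t\coloneqq\theta+\ell-1$. Let $T_\sigma$ consist of the hub path and, for each $i$, the edge from the $i$-th non-hub to hub $\sigma_i$. Its $x$-weight is $x(T_\sigma)=w(\sigma)+\ell-1$. The direction $d_\sigma$ is $-1$ in the coordinates $y_e$ with $e\in T_\sigma$ and zero elsewhere.

Every spanning tree $T\ne T_\sigma$ contains an edge outside $T_\sigma$. Moving by $\epsilon d_\sigma$ therefore leaves its objective value $\max\{x(T),t\}\ge t$ unchanged. The objective value of $T_\sigma$ becomes $\max\{x(T_\sigma),t-\epsilon\}$. If $w(\sigma)\ge\theta$, this is unchanged as well, and the derivative is $0$. Otherwise, the optimal value is $t-\epsilon$ for all small $\epsilon\ge0$, and the derivative is $-1$.
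\end{proof}

\subsection{Neural Networks}

\begin{proposition}\label{Prop:NN}
If $f$ contains the $(q,\ell)$-threshold problem, then every NN computing $f$ has size at least $\log\tau(q,\ell)$.
\end{proposition}

\begin{proof}
Let the NN have size $s$. Partition $U$ into classes according to the signs of the $s$ arguments at $p(a)$. By Proposition~\ref{Prop:Scales} with $J=1$, the derivative $f'(p(a);d_\sigma)$ depends only on $\sigma$ and the class of $a$. By~\eqref{Eq:Contain}, all members of a class define the same threshold set.

Build the partition by adding one neuron at a time. On each current class, the argument of the next neuron is an affine function of $a$. Hence, all classes are convex, and a full-dimensional class splits into at most two full-dimensional classes. In the end, at most $2^s$ classes are full-dimensional. Each threshold set is realized on an open set, which cannot be covered by the finitely many lower-dimensional classes. Thus, $\tau(q,\ell)\le2^s$.
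\end{proof}

The same reasoning applies to discrete outputs.

\begin{corollary}\label{Cor:Flow}
Consider two nodes joined by $2q+1$ parallel arcs. Suppose that an NN with threshold neurons in its output layer maps every feasible choice of positive capacities, costs, and demand to the indicator vector of the support of a minimum cost flow. Then its size is $\Omega(q^2)$.
\end{corollary}

\begin{proof}
For $(w,\theta)\in U$ with $\ell=2$, give $2q$ arcs the capacities $w_{i,j}$. The remaining arc $e$ has capacity $\theta$ and cost $1$, and the demand is $\theta$. The arcs $(i,\sigma_i)$ have cost $1-\epsilon$, and the other $q$ arcs have cost $1+\epsilon$. An optimal flow uses $e$ if and only if $w(\sigma)<\theta$.

Let $u$ be the argument of the output neuron for $e$, and let $s$ be the size. By Proposition~\ref{Prop:Scales}, the sign of $u$ for small $\epsilon>0$ is determined by $\sigma$ and the signs at $\epsilon=0$ of $u$ and the $s$ hidden arguments. Hence, $3^{s+1}\ge\tau(q,2)$, and Lemma~\ref{Lem:Count} applies.
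\end{proof}

\subsection{Multiplications and Divisions}

In an arithmetic MAAP, the signs no longer determine the directional derivatives. However, the derivatives still vary continuously as long as the signs do not change. We therefore count connected components instead of sign vectors. We use the theorem of Milnor~\cite{milnor} in the following form: the solution set of any system of polynomial equations of degree at most two in $\nu$ real variables has at most $2\cdot3^{\nu-1}$ connected components.

\begin{proposition}\label{Prop:Arith}
If $f$ contains the $(q,\ell)$-threshold problem, then every arithmetic MAAP without branchings that computes $f$ has size at least $\log\tau(q,\ell)/\log27-q\ell-1$.
\end{proposition}

\begin{proof}
Let $s$ be the size. Partition $U$ into at most $3^s$ classes according to the signs that the arguments of the maximum nodes have at $p(a)$. Fix a class $C$.

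\begin{claim}\label{Claim:Constant}
The threshold set defined by $a$ is constant on each connected component of $C$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Constant}]
Fix $\sigma$. For an expression $u$, let $u_0(a)$ be its value at $p(a)$ and $u_1(a)$ its derivative there in direction $d_\sigma$. We show by induction that both exist and are continuous on $C$. For affine combinations, products, and quotients, this follows from the usual rules of differentiation, since no denominator vanishes on $\Omega$. The derivative of $\max\{0,u\}$ is $u_1$, $0$, or $\max\{0,u_1\}$, according to whether $u_0$ is positive, negative, or zero. The same case applies throughout $C$, which completes the induction.

By~\eqref{Eq:Contain}, the function $\ind{w(\sigma)<\theta}$ is therefore continuous on $C$, and hence constant on each component.
\end{proof}

\begin{claim}\label{Claim:Components}
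The class $C$ has at most $3^{3(q\ell+1)+2s}$ connected components.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Components}]
Start with the $q\ell+1$ entries of $a$ as variables. Replace the value of each maximum node with its argument or with zero, as prescribed by $C$. For each product $uv$ or quotient $u/v$, introduce a variable $z$ with the equation $z=uv$ or $zv=u$, respectively. All expressions are now affine in the variables.

For every argument $u$ with prescribed sign zero, add the equation $u=0$. Express every prescribed inequality $\pm u>0$ by $\pm u=z^2$ and $zz'=1$ with two new variables, and do the same for the positivity of each entry of $a$. We obtain equations of degree at most two in at most $3(q\ell+1)+2s$ variables.

By induction along the program, every solution assigns to each node its true value at $p(a)$. Thus, the solution set projects onto $C$. Since a projection does not increase the number of components, Milnor's theorem proves the claim.
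\end{proof}

The two claims yield $\tau(q,\ell)\le3^s\cdot3^{3(q\ell+1)+2s}=27^{s+q\ell+1}$.
\end{proof}

\section{Lower Bounds with Few Branchings}\label{Sec:Few}

With branchings, the path of the execution may depend on $\sigma$. A single sign vector then no longer has to determine the whole threshold set. Nevertheless, the following bound holds.

\begin{proposition}\label{Prop:Few}
Let $f$ contain the $(q,\ell)$-threshold problem, and let $f$ be computed by a branching MAAP of size $s$ with $k$ branchings. Then, for every integer $b\ge0$,
\[
2s\ge b\cdot\max\{\log K,\ q(K^{1/q}-1)\},\qquad\text{where }K\coloneqq\frac{\ell^q}{q\,2^{b+k}}.
\]
\end{proposition}

The proof considers ties $w(\sigma)=\theta$ for integer vectors $w$ with $b$-bit entries. If there are few branchings, then, for each $w$, many ties lead to the same execution. We show that this execution certifies all these ties. It thus imposes many independent equations on $w$ and can serve only a small fraction of all vectors $w$.

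\begin{proof}
For $a\in U$ and $\sigma\in[\ell]^q$, run the program on $p(a)+\epsilon d_\sigma$ with small $\epsilon>0$. The \emph{trace} of $(a,\sigma)$ consists of the path taken and the signs of $u_0$ for all arguments and tests $u$ on this path.

Reveal a trace item by item along the path. For a maximum node there are three possible signs. For a test there are four possible combinations of sign and outcome, because a nonzero sign determines the outcome. Hence, there are at most $4^s$ traces. For fixed $a$, the trace is determined by the leaf, so at most $2^k$ traces occur.

For a trace $\pi$, let $U_\pi$ be the set of all $a\in U$ for which the arguments and tests on the path, evaluated at $p(a)$, have the recorded signs. Given the signs of the earlier arguments, each expression is affine in $a$. Therefore, $U_\pi$ is defined by linear equations and strict linear inequalities, so it is convex and relatively open. Let
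\[
B_\pi\coloneqq\{\sigma\mid w(\sigma)=\theta\text{ for all }(w,\theta)\in U_\pi\}.
\]

\begin{claim}\label{Claim:Tie}
If $a=(w,\theta)$ satisfies $w(\sigma)=\theta$ and $(a,\sigma)$ has trace $\pi$, then $\sigma\in B_\pi$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Tie}]
Let $a'=(w',\theta')\in U_\pi$, and compare the executions for $(a,\sigma)$ and $(a',\sigma)$. As long as they follow the same path, the coefficients $u_0$ of arguments and tests have the same signs. By Proposition~\ref{Prop:Scales}, the coefficients $u_1$ are equal. Thus, the next tests have the same outcomes. By induction, both executions reach the same leaf, and $f'(p(a');d_\sigma)=f'(p(a);d_\sigma)=0$.

By~\eqref{Eq:Contain}, the linear function $w'(\sigma)-\theta'$ is therefore nonnegative on $U_\pi$. It vanishes at the relative interior point $a$, so it vanishes on all of $U_\pi$.
\end{proof}

Identify $\sigma$ with the $0/1$ matrix whose ones are at the positions $(i,\sigma_i)$. Let $D_\pi$ be the affine dimension of $B_\pi$, and let $D$ be the maximum in the statement of the proposition. We call $\pi$ \emph{rich} if $\abs{B_\pi}\ge K$.

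\begin{claim}\label{Claim:Dim}
Every rich trace satisfies $D_\pi\ge D$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Dim}]
There are $D_\pi$ coordinates that determine the points of the affine hull of $B_\pi$. Suppose that $\delta_i$ of them lie in row $i$. Each member of $B_\pi$ has a single one in each row, so $\abs{B_\pi}\le\prod_i(1+\delta_i)$. This product is at most $2^{D_\pi}$. By the inequality of arithmetic and geometric means, it is also at most $(1+D_\pi/q)^q$.
\end{proof}

Now let $W\coloneqq2^b$ and $w\in[W]^{q\times\ell}$. For each of the $\ell^q$ choices of $\sigma$, set $\theta=w(\sigma)$ and consider the trace of $((w,\theta),\sigma)$. At most $qW$ values of $\theta$ occur, and hence at most $qW2^k$ traces. One trace $\pi$ thus occurs at least $K$ times. By Claim~\ref{Claim:Tie}, it is rich. Assign $w$ to $\pi$.

Every $w$ assigned to $\pi$ satisfies $w(\sigma)=w(\sigma')$ for all $\sigma,\sigma'\in B_\pi$. These equations define a subspace of dimension $q\ell-D_\pi$, whose points are determined by that many coordinates. By Claim~\ref{Claim:Dim}, at most $W^{q\ell-D}$ of the $W^{q\ell}$ vectors are assigned to $\pi$. It follows that $4^s\ge W^D$.
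\end{proof}

We can now prove the first three theorems.

\begin{proof}[Proof of Theorem~\ref{Thm:Tree}]
Let $\ell\coloneqq\lfloor m/n\rfloor$ and $q\coloneqq n-\ell$. Then $\ell\ge2$ and $q\ge n/2$. The hub path and the edges between hubs and non-hubs amount to $\ell-1+q\ell\le n\ell\le m$ edges. Add arbitrary edges to obtain a graph $G$ with exactly $m$ edges. By Lemma~\ref{Lem:Contain}, $\SB_G$ contains the $(q,\ell)$-threshold problem. Lemma~\ref{Lem:Count} gives
\begin{equation}\label{Eq:Tree}
\log\tau(q,\ell)=\Omega(mn\log(m/n)),
\end{equation}
and the first statement follows from Proposition~\ref{Prop:NN}.

For $m=\binom n2$, the graph is complete and $q,\ell=\Theta(n)$. Apply Proposition~\ref{Prop:Few} with $b=q$. Since $q2^q\le4^q$, we obtain
\[
2s\ge q^2\big(\ell\,2^{-k/q-2}-1\big).
\]
For $k=o(n\log n)$, the right-hand side is $n^{3-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Budget}]
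The upper bound is given by Algorithm~\ref{Alg:Budget}. The bound for NNs follows from Lemma~\ref{Lem:Contain}, Proposition~\ref{Prop:NN}, and~\eqref{Eq:Zuev}. For the last statement, let $\Delta\coloneqq n-k-\log n\ge0$, and let $b\ge0$ be an integer closest to $\Delta/2$. Proposition~\ref{Prop:Few} with $q=n$ and $\ell=2$ gives $2s\ge b(\Delta-b)\ge(\Delta^2-1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Arith}]
The lower bounds follow from Proposition~\ref{Prop:Arith}, together with Lemmas~\ref{Lem:Count} and~\ref{Lem:Contain} and~\eqref{Eq:Tree}. In both cases, the term $q\ell+1$ is of lower order.

For the upper bound, compute $\mu\coloneqq\min_i\abs{y_i}$ and $c_i\coloneqq\min\{\mu,\max\{0,y_i\}\}=\mu\ind{y_i>0}$. Then test whether $\mu>0$. If so, return
\[
\min\Big\{\mu,\ \max\Big\{0,\ x_0-\frac{\sum_ic_ix_i}{\mu}\Big\}\Big\},
\]
and otherwise return $0$. In both cases, the output equals $g_n$.
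\end{proof}

\section{Lower Bounds with Few Rounds}\label{Sec:Rounds}

This section is devoted to Theorem~\ref{Thm:Rounds}. We define the function, give the two programs for it, and then prove the lower bound.

\subsection{The Pointer Function}

Let $L\coloneqq2\log n$ and $V\coloneqq\{0,1\}^L$, so that $\abs V=n^2$. The two halves of $v\in V$ encode indices $i(v),j(v)\in[n]$. To store $n$ bits in one real number, we use the iterated folding map, as in~\cite{telgarsky}:
\[
\varphi_1(z,u)\coloneqq z,\qquad\varphi_{j+1}(z,u)\coloneqq2\abs{\varphi_j(z,u)}-u.
\]
These functions are positively homogeneous in $(z,u)$. Every sequence of $n$ nonzero signs is attained by $\varphi_1(z,1),\dots,\varphi_n(z,1)$ for some $z$. To see this, choose $\varphi_n=\pm\frac12$ and, going backwards, $\varphi_j=\pm\frac12(1+\varphi_{j+1})$ with the desired signs. All these numbers are nonzero and lie in $(-1,1)$.

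A \emph{table} is a vector $X=(u,(x_{i,\beta})_{i\in[n],\beta\in[L]})\in\R^{1+nL}$. Its \emph{signal} at $v\in V$ is the vector
\[
S_X(v)\coloneqq\big(\varphi_{j(v)}(x_{i(v),\beta},u)\big)_{\beta\in[L]}.
\]
For $z\in\R^L$, let $\pos(z)\in V$ mark the positive entries of $z$. By the previous observation, every map $a\colon V\to V$ has a table $X(a)$ such that, for all $v$, the signal $S_{X(a)}(v)$ has no zero entry and $\pos(S_{X(a)}(v))=a(v)$.

The input of $f_{r,n}$ consists of $r+1$ tables $X^0,\dots,X^r$. Starting at $v^0\coloneqq(0,\dots,0)$, define for $h=0,\dots,r$
\[
z^h\coloneqq S_{X^h}(v^h),\qquad v^{h+1}\coloneqq\pos(z^h),\qquad\mu_h\coloneqq\min\{\abs{z^g_\beta}\mid g\le h,\ \beta\in[L]\}.
\]
Finally, set
\[
f_{r,n}(X^0,\dots,X^r)\coloneqq\mu_r\cdot\ind{z^r_1>0}=\min\{\mu_r,\max\{0,z^r_1\}\}.
\]

\subsection{Programs with and without Branchings}

\begin{proof}[Proof of Theorem~\ref{Thm:Rounds}(i) and (ii)]
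(i) Suppose that the bits of $v^h$ are available as flags. For each $\beta\in[L]$, select $x_{i(v^h),\beta}$ from $X^h$ with a binary tree of $n-1$ conditional assignments. Compute $\varphi_1,\dots,\varphi_n$ for this number, and select the value with index $j(v^h)$ in the same way. This yields $z^h$ with $\mathcal{O}(nL)$ instructions. For $h<r$, one round of $L$ tests provides the flags for $v^{h+1}$. No round is needed for the constant $v^0$ or for the final minimum. In total, we use $r$ rounds and $\mathcal{O}(rnL)$ instructions.

(ii) Compute all signals of all tables with $\mathcal{O}(rn^2L)$ neurons. Set $c^0\coloneqq S_{X^0}(v^0)$ and, for all $v\in V$ and $\beta\in[L]$,
\begin{align*}
e^h_v&\coloneqq\max\Big\{0,\ \min_{\gamma\in[L]}(2v_\gamma-1)c^h_\gamma\Big\}&&\text{for }0\le h\le r,\\
c^{h+1}_\beta&\coloneqq\sum_{v\in V}\max\big\{-e^h_v,\ \min\{e^h_v,\ S_{X^{h+1}}(v)_\beta\}\big\}&&\text{for }0\le h<r.
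\end{align*}
This takes another $\mathcal{O}(rn^2L)$ neurons.

We show by induction that $e^h_v=\mu_h\ind{v=v^{h+1}}$. We have $c^0=z^0$. For $h\ge1$, the induction hypothesis implies that $c^h$ is $z^h$ clipped to $[-\mu_{h-1},\mu_{h-1}]$. In both cases, $\min_\beta\abs{c^h_\beta}=\mu_h$. If $\mu_h=0$, then all $e^h_v$ vanish. Otherwise, $c^h$ has the same signs as $z^h$, so the minimum in the definition of $e^h_v$ equals $\mu_h$ for $v=v^{h+1}$ and is negative for all other $v$. This completes the induction.

Hence, $f_{r,n}$ is the sum of $e^r_v$ over all $v$ with first bit $1$. In particular, it is a CPWL function.
\end{proof}

\subsection{Analysis of Programs with Fewer Rounds}

We turn a program into a protocol for $r+1$ players, each of whom holds one table. The players speak in the order opposite to that in which the pointers are followed. An adversary then ensures that each pass through the players advances the pointer by only one step.

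\begin{proof}[Proof of Theorem~\ref{Thm:Rounds}(iii)]
Suppose that a branching MAAP of size $s\le n^2/4$ computes $f_{r,n}$ with at most $r-1$ rounds. For $h=0,\dots,r$, let player $h$ hold a map $a_h\colon V\to V$, and consider the input
\[
X^h\coloneqq\epsilon^{r-h}X(a_h).
\]
By homogeneity, $v^{h+1}=a_h(v^h)$ for all $\epsilon>0$. For small $\epsilon$, the number $\mu_r$ is a positive multiple of $\epsilon^r$. Thus, the coefficient of $\epsilon^r$ in the output is positive if and only if the first bit of $v^{r+1}$ is $1$.

\begin{claim}\label{Claim:Protocol}
There is a deterministic protocol with $r$ passes with the following properties. In each pass, the players write on a common board in the order $r,r-1,\dots,0$. Each player writes at most $s$ signs in total, and the board determines whose turn it is. The final board and $a_0$ determine the first bit of $v^{r+1}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Protocol}]
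Cut the path of the execution after each round. This gives at most $r$ segments, each of which is determined by the outcomes of the earlier rounds. In pass $j$, player $h$ writes the sign of the coefficient of $\epsilon^{r-h}$ for every argument and test in segment $j$. By Proposition~\ref{Prop:Scales}, these coefficients are determined by $a_h$ and the signs already written by the players $h+1,\dots,r$. After the pass, the board determines the outcomes of the tests, and thus the next segment. If there are fewer than $r$ segments, the remaining passes are empty. Finally, by Proposition~\ref{Prop:Scales} again, the board and $a_0$ determine the coefficient of $\epsilon^r$ in the output.
\end{proof}

The adversary maintains nonempty sets $\mathcal{A}_0,\dots,\mathcal{A}_r$ of maps such that all tuples in their product lead to the current board. Initially, each set contains all maps. Whenever player $h$ writes a sign, the adversary keeps only the maps in $\mathcal{A}_h$ that produce a most frequent sign. In addition, in pass $j$, after the turn of player $j$ and before the turn of player $j-1$, the adversary \emph{commits} player $j-1$. That is, it chooses a value $v^j$, as specified below, and keeps only the maps $a\in\mathcal{A}_{j-1}$ with $a(v^{j-1})=v^j$.

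Call $v\in V$ \emph{narrow} for player $h$ if $a(v)$ takes at most $n^2/2$ values as $a$ ranges over $\mathcal{A}_h$. If $c$ elements are narrow, then $\mathcal{A}_h$ contains at most a fraction $2^{-c}$ of all maps. Until player $h$ is committed, it contains at least a fraction $3^{-s}$. Hence, an uncommitted player has at most $s\log3<n^2/2$ narrow elements.

\begin{claim}\label{Claim:Adversary}
For each $j\in[r]$, the adversary can choose $v^j$ such that $\mathcal{A}_{j-1}$ remains nonempty and $v^j$ is not narrow for player $j$ at that moment.
\end{claim}

\begin{proof}[Proof of Claim~\ref{Claim:Adversary}]
We use induction on $j$. Just before the choice, $v^{j-1}$ is not narrow for player $j-1$. For $j=1$, this holds because player $0$ has not written anything yet. For $j>1$, it held when $v^{j-1}$ was chosen. That happened after the turn of player $j-1$ in the previous pass, and $\mathcal{A}_{j-1}$ has not changed since.

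Thus, more than $n^2/2$ choices of $v^j$ leave $\mathcal{A}_{j-1}$ nonempty. Since player $j$ is uncommitted, one of them is not narrow for player $j$.
\end{proof}

After $v^r$ has been chosen, player $r$ does not write again. Hence, in the end, $a(v^r)$ takes more than $\abs V/2$ values on $\mathcal{A}_r$. Two of these values differ in their first bit. Combine two corresponding maps with the same arbitrary choice of $a_h\in\mathcal{A}_h$ for $h<r$. The two inputs have the same $a_0$, the same board, and the same pointers $v^1,\dots,v^r$, but they differ in the first bit of $v^{r+1}$. This contradicts Claim~\ref{Claim:Protocol}.
\end{proof}

\section{Future Research}

For programs of elementary instructions that compute a continuous function, the worst-case cost of removing all branchings is now known to be at least quadratic and, by~\cite{bhkls}, at most polynomial. What is the right exponent? We do not even know whether $g_n$ has NNs of size $n^{2+o(1)}$. The counting argument of Section~\ref{Sec:None} cannot go beyond the exponent two. A branching MAAP of size $s$ with $N$ inputs has at most $2^s$ affine pieces. If it computes a continuous function, then the directional derivatives at a point depend only on its cell in the arrangement of hyperplanes on which two pieces agree, and there are only $2^{\mathcal{O}(Ns)}$ such cells.

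Our examples are neither convex nor concave, and we prove no lower bound for the ordinary Minimum Spanning Tree Problem or the Maximum Flow Problem. For a convex function, the different local behaviors correspond to faces of the epigraph, and Yao and Rivest~\cite{yao} showed that many faces are an obstacle for programs with branchings as well. Can branchings still save a polynomial factor in linear optimization over a polytope? In particular, do NNs for maximum flows have to perform substantially more work than the best strongly polynomial algorithm?

\begin{thebibliography}{99}

\bibitem{arora}
Arora R, Basu A, Mianjy P, Mukherjee A (2018) Understanding deep neural networks with rectified linear units. In: International Conference on Learning Representations

\bibitem{barez}
Barez (2026) Preprint on Hexagon, November 2026. Cited after \cite[Section~1.3]{kkt}

\bibitem{benor}
Ben-Or M (1983) Lower bounds for algebraic computation trees. In: 15th ACM Symposium on Theory of Computing, pp 80--86

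\bibitem{berman}
Berman O, Einav D, Handler G (1990) The constrained bottleneck problem in networks. Operations Research 38(1):178--181

\bibitem{bhkl}
Black AE, Hertrich C, Kober S, Loho G (2026) Two linear programs are better than one. arXiv:2610.15909

\bibitem{bhkls}
Black AE, Hertrich C, Kober S, Loho G, Stargalla M (2026) Preprint on Hexagon, December 2026. Cited after \cite[Section~1.3]{kkt}

\bibitem{brunck}
Brunck F, Hertrich C, Rue{\ss} K, Stade J, Yehudayoff A (2026) Two ReLU layers is all you need. arXiv:2610.28587

\bibitem{dobkin}
Dobkin D, Lipton RJ (1978) A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. Journal of Computer and System Sciences 16(3):413--417

\bibitem{griewank}
Griewank A (2013) On stable piecewise linearization and generalized algorithmic differentiation. Optimization Methods and Software 28(6):1139--1178

\bibitem{guha}
Guha S, McGregor A (2008) Tight lower bounds for multi-pass stream computation via pass elimination. In: International Colloquium on Automata, Languages, and Programming, pp 760--772

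\bibitem{hs}
Hertrich C, Sering L (2024) ReLU neural networks of polynomial size for exact maximum flow computation. Mathematical Programming, doi:10.1007/s10107-024-02096-x. arXiv:2102.06635

\bibitem{huybrechs}
Huybrechs D (2025) On the algorithmic construction of deep ReLU networks. arXiv:2506.19104

\bibitem{kkt}
Kolman P, Kore\v{c}ek M, Tiwary HR (2026) Virtual extended formulations from efficient optimization. arXiv:2612.21167

\bibitem{milnor}
Milnor J (1964) On the Betti numbers of real varieties. Proceedings of the American Mathematical Society 15(2):275--280

\bibitem{mnsw}
Miltersen PB, Nisan N, Safra S, Wigderson A (1998) On data structures and asymmetric communication complexity. Journal of Computer and System Sciences 57(1):37--49

\bibitem{montufar}
Mont\'ufar G, Pascanu R, Cho K, Bengio Y (2014) On the number of linear regions of deep neural networks. Advances in Neural Information Processing Systems 27

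\bibitem{nesterov}
Nesterov Y (2005) Lexicographic differentiation of nonsmooth functions. Mathematical Programming 104:669--700

\bibitem{nw}
Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. SIAM Journal on Computing 22(1):211--219

\bibitem{safranmax}
Safran I (2026) A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417

\bibitem{safranlayers}
Safran I (2026) Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877

\bibitem{sleator}
Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. Journal of Computer and System Sciences 26(3):362--391

\bibitem{smale}
Smale S (1987) On the topology of algorithms, I. Journal of Complexity 3(2):81--89

\bibitem{telgarsky}
Telgarsky M (2016) Benefits of depth in neural networks. In: Conference on Learning Theory, pp 1517--1539

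\bibitem{vardi}
Vardi G, Reichman D, Pitassi T, Shamir O (2021) Size and depth separation in approximating benign functions with neural networks. In: Conference on Learning Theory. arXiv:2102.00314

\bibitem{yajima}
Yajima S, Ibaraki T (1965) A lower bound of the number of threshold functions. IEEE Transactions on Electronic Computers EC-14(6):926--929

\bibitem{yao}
Yao AC, Rivest RL (1980) On the polyhedral decision problem. SIAM Journal on Computing 9(2):343--347

\bibitem{zuev}
Zuev YA (1989) Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. Soviet Mathematics Doklady 39(3):512--513

\end{thebibliography}

\end{document}
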